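\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{rem}{Remark}[section]

\title{A square root law for the convergence of harmonic Ritz vectors in randomly started Krylov subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Let $(\lambda,{\bf x})$ be a simple eigenpair of a non-Hermitian matrix $A$ of order $n$. The a priori bounds of Jia and of Wu for harmonic Ritz vectors contain a separation of the projected problem, and Jia's bound also contains the inverse of a Rayleigh quotient matrix. A good search subspace controls neither quantity. We determine their worst-case size, up to logarithmic factors in the exponent, when $A$ is diagonalizable, the search subspace $\mathcal{K}$ is an $m$-dimensional Krylov subspace with a complex Gaussian starting vector, and the arithmetic is exact.

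For every fixed target outside the spectrum, both quantities are controlled with high probability, at every step, by a factor $e^{T}$. Here $T$ is $\sqrt m$ times a polylogarithmic function of $n$, the eigenvector condition number, and the relative isolation of $\lambda$ and of the target. As soon as $\sin\angle({\bf x},\mathcal{K})\leq e^{-T}$, some harmonic Ritz vector has error at most $e^{T}\sin\angle({\bf x},\mathcal{K})$. The same holds for standard Ritz vectors. The square root is optimal: for certain normal matrices, with probability tending to one, $\sin\angle({\bf x},\mathcal{K})\leq e^{-c\sqrt m}$ while all Ritz vectors, and all harmonic Ritz vectors for distant targets, are almost orthogonal to ${\bf x}$. If $\lambda$ is the eigenvalue closest to the target, the factor for the harmonic Ritz vector is only polynomial in $n$ for fixed condition numbers.
\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain} \markboth{A SQUARE ROOT LAW}{HARMONIC RITZ VECTORS IN RANDOMLY STARTED KRYLOV SUBSPACES}

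\section{Introduction}
\setcounter{equation}{0}

A projection method for an eigenpair $(\lambda,{\bf x})$ of a large matrix $A\in\mathbb{C}^{n\times n}$ builds a search subspace $\mathcal{K}$ of dimension $m$ and then extracts an approximation from it. The standard Rayleigh--Ritz extraction requires the residual to be orthogonal to $\mathcal{K}$. For interior eigenvalues one often chooses a target $\tau$ and uses the harmonic extraction \cite{Mor1,Mor2,Paige}, which is defined by
\begin{equation}\label{harm}
\widetilde{\bf x}\in\mathcal{K},\qquad A\widetilde{\bf x}-\widetilde{\lambda}\widetilde{\bf x}~\bot~(A-\tau I)\mathcal{K}.
\end{equation}
We call $\widetilde\lambda$ a harmonic Ritz value and $\widetilde{\bf x}\neq{\bf 0}$ a harmonic Ritz vector. The value $\widetilde\lambda=\infty$ is allowed, and means that $\widetilde{\bf x}\,\bot\,(A-\tau I)\mathcal{K}$. We regard the standard extraction as the case $\tau=\infty$.

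One would like to know whether $\widetilde{\bf x}$ is accurate whenever $\mathcal{K}$ is. Let $V_m$ be an orthonormal basis of $\mathcal{K}$ and put
$$
B=V_m^{\rm H}(A-\tau I)^{\rm H}V_m .
$$
Jia \cite{Jia} and Chen and Jia \cite{Chen} proved convergence under two hypotheses: $\|B^{-1}\|$ stays bounded, and $\lambda$ stays separated from the unwanted part of the projected problem. Wu \cite{Wu} replaced the first by a condition on $\kappa(A-\tau I)$, and stressed that the second is an intrinsic weakness of both extractions. These hypotheses concern the projected matrices, so they cannot be checked before the method is run. Moreover, they can fail completely, even for Krylov subspaces.

In practice, however, the Krylov subspace is usually generated from a random vector. In this paper we determine to what extent this makes the two hypotheses true. For diagonalizable $A$ and a complex Gaussian starting vector, we show that with high probability both hold up to a factor
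\begin{equation}\label{law}
\exp\big(\sqrt m\cdot{\rm polylog}\big),
\end{equation}
the second one as soon as $\sin\angle({\bf x},\mathcal{K})$ is below the reciprocal of this factor. The extraction then loses at most the same factor (Theorem \ref{ThmMain}). The order $n$, the eigenvector condition number and the spectral gaps enter the exponent only through their logarithms. Apart from these gaps, nothing is assumed about the position of $\lambda$ and $\tau$, and the spectrum may surround either of them. Since \eqref{law} is subexponential in $m$, a geometric rate of polynomial approximation passes to the harmonic Ritz pairs at every sufficiently late step (Corollary \ref{CorRate}). The theorem also covers block Krylov subspaces, rational Krylov subspaces with poles fixed in advance, and arbitrary starting vectors with complex Gaussian noise.

One might expect the true factor to be polynomial in $n$, at least for normal matrices. This is false. We construct normal matrices of order $O(m\log m)$, with a well isolated eigenvalue, for which both hypotheses fail by a factor $e^{c\sqrt m}$ with probability tending to one, and for which all Ritz vectors are almost orthogonal to ${\bf x}$ although ${\bf x}$ is within $e^{-c\sqrt m}$ of $\mathcal{K}$ (Theorem \ref{ThmLower}). Thus the exponent $1/2$ in \eqref{law} is exact. In contrast, if $\lambda$ is the eigenvalue closest to $\tau$, as is assumed in \cite{Wu}, then the loss of the harmonic extraction is polynomial in $n$ for fixed condition numbers and block size.

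Throughout the paper the arithmetic is exact,
$$
A=X\,{\rm diag}(\lambda_1,\ldots,\lambda_n)\,X^{-1},
$$
the eigenvalue $\lambda=\lambda_1$ is simple, $\|{\bf x}\|=1$, and $\tau\in\mathbb{C}\cup\{\infty\}$ is not an eigenvalue. The search subspace is
\begin{equation}\label{K}
\mathcal{K}=\mathcal{K}(\Omega)=f(A)\,{\rm range}\,[\Omega,A\Omega,\ldots,A^{q-1}\Omega],\qquad \Omega=\Omega_0+G\in\mathbb{C}^{n\times p},
\end{equation}
where $p\leq n$, the entries of $G$ are independent with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb{C}$, and $f(A)$ is a nonsingular function of $A$. In the upper bounds, $\tau$, $f$, $q$ and $\Omega_0$ do not depend on $G$. Almost surely $\mathcal{K}$ has a fixed dimension $m\geq p$, and we assume $m\geq2$. The Arnoldi subspace $\mathcal{K}_m(A,{\bf b})$ with a complex Gaussian vector ${\bf b}$ is the case $p=1$, $f=1$, $\Omega_0=0$. We collect the condition numbers of the problem in
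\begin{equation}\label{chi}
\chi=\kappa(X)\cdot\frac{\max_{i>1}|\lambda_i-\lambda|}{\min_{i>1}|\lambda_i-\lambda|}\cdot\frac{\max_{i}|\lambda_i-\tau|}{\min_{i}|\lambda_i-\tau|},
\end{equation}
where the last factor is $1$ if $\tau=\infty$. For a failure probability $0<\delta<1$ we write
\begin{equation}\label{ell}
\ell_0=\log(e\chi),\qquad \ell=\ell_0+\log\frac{n(1+\|\Omega_0\|_F)}{\delta}.
\end{equation}

The norm $\|\cdot\|$ is the 2-norm, $\kappa(X)=\|X\|\|X^{-1}\|$, and $P_{\mathcal{U}}$ is the orthogonal projector onto $\mathcal{U}$. For a matrix $U$ of full column rank, ${\rm vol}(U)=\det(U^{\rm H}U)^{1/2}$. If $U$ and $V$ are bases of subspaces $\mathcal{U}$ and $\mathcal{V}$ of equal dimension, then
$$
\gamma(\mathcal{U},\mathcal{V})=\frac{|\det(U^{\rm H}V)|}{{\rm vol}(U)\,{\rm vol}(V)}
$$
is the product of the cosines of their principal angles. In particular $\gamma\leq1$, and for an orthonormal basis $U$ and a nonsingular matrix $M$,
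\begin{equation}\label{gam}
\sigma_{\min}(U^{\rm H}MU)\geq\gamma(\mathcal{U},M\mathcal{U})\,\sigma_{\min}(M).
\end{equation}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\leq a\leq Cb$.

\section{Some related work}
\setcounter{equation}{0}

For general subspaces, the convergence of Ritz vectors was analyzed by Jia and Stewart \cite{JS} and Stewart \cite{Stewart}, and that of harmonic Ritz vectors in \cite{Chen,Jia,Vec,Wu}. Wu's analysis extends that of Vecharynski \cite{Vec} to non-Hermitian matrices. It views \eqref{harm} as the standard extraction for $(A-\tau I)^{-1}$ on $(A-\tau I)\mathcal{K}$, and transfers angles by the following inequality.

\begin{theorem}{\rm\cite[Theorem 3.1]{Wu}}\label{ThmWu1}
For finite $\tau$ and every nonzero ${\bf u}\in\mathbb{C}^n$,
$$
\frac{\sigma_{\min}(A-\tau I)}{|\lambda-\tau|}\sin\angle({\bf x},{\bf u})\leq\sin\angle\big({\bf x},(A-\tau I){\bf u}\big)\leq\frac{\|A-\tau I\|}{|\lambda-\tau|}\sin\angle({\bf x},{\bf u}).
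$$
\end{theorem}

The resulting bound is stated next. We write ${\rm sep}(\mu,H)=\sigma_{\min}(H-\mu I)$.

\begin{theorem}{\rm\cite[Theorem 3.2]{Wu}}\label{ThmWu2}
Let $\tau$ be finite, let $\mathcal{Q}=(A-\tau I)\mathcal{K}$, let $\widehat U$ be an orthonormal basis of the orthogonal complement of $(A-\tau I)\widetilde{\bf x}$ in $\mathcal{Q}$, and let $\widehat G=\widehat U^{\rm H}(A-\tau I)^{-1}\widehat U$. If the denominator below is positive, then
$$
\sin\angle({\bf x},\widetilde{\bf x})\leq\kappa(A-\tau I)\sqrt{1+\frac{\|P_{\mathcal{Q}}(A-\tau I)^{-1}(I-P_{\mathcal{Q}})\|^2}{{\rm sep}\big(1/(\lambda-\tau),\widehat G\big)^2}}\;\sin\angle({\bf x},\mathcal{K}).
$$
\end{theorem}

Without a lower bound on the separation, \cite{Jia,JS,Wu} give no convergence of the vector, and they bound the error of the value by a multiple of $\sin^{1/m}\angle({\bf x},\mathcal{K})$. This does not tend to zero when $\sin\angle({\bf x},\mathcal{K})$ decays like $\rho^m$.

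For Krylov subspaces, $\angle({\bf x},\mathcal{K})$ is estimated by polynomial approximation. This goes back to Saad \cite{Saad}; see \cite{Kni} for Arnoldi's method on normal matrices, and \cite{Angle} for recent estimates with a random starting vector in terms of an angular gap in the spectrum. The extraction is a separate matter. If the matrix and the starting vector are chosen together, the Ritz values and the harmonic Ritz values can be prescribed almost at will \cite{DM,DDM}. The report \cite[Section 3.3]{Simons} asks whether a random starting vector makes the eigenvectors of the projected matrix polynomially well conditioned, and refers to a diagonalizable obstruction for two steps.

Two recent positive results are close to our subject. Shao \cite{Shao} removes the separation hypothesis for an arbitrary search subspace by replacing the test space with a Gaussian one. We leave the extraction unchanged, so our test space is determined by the search subspace. Chen and Meurant \cite{CM} show that, for linear systems, the best Galerkin residual among the first $m$ steps is within a factor $\sqrt{m+1}$ of the minimal residual. Our bounds concern each individual step.

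We will use Cartan's minimum modulus theorem in the following form.

\begin{theorem}{\rm\cite[Chapter I, Theorem 11]{Levin}}\label{ThmCartan}
Let $F$ be holomorphic in $|z|\leq2er$, with $F(0)=1$, and let $0<\eta\leq1$. Then
$$
\log|F(z)|\geq-\Big(2+\log\frac{3e}{2\eta}\Big)\max_{|\zeta|=2er}\log|F(\zeta)|
$$
for all $|z|\leq r$ outside a family of disks whose radii sum to at most $4\eta r$.
\end{theorem}

Several other devices below are also classical. Lemma \ref{LemRunge} is Runge's construction, with the expansions used in the fast multipole method \cite{GR}. Bounding singular values by rational approximation in the presence of a low-rank displacement is the method of \cite{BT}. Section 5 uses the duality of polynomials on a finite set \cite{Bor} and the weighted estimate of Combes and Thomas \cite{CT}. The example there was suggested by the two edges of a quantum Hall system in Laughlin's argument \cite{Lau}.

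\section{The angles between a Krylov subspace and its image}
\setcounter{equation}{0}

Both hypotheses will be reduced to a lower bound on $\gamma(\mathcal{K},M\mathcal{K})$ for a suitable function $M$ of $A$. The plan is to move the starting block along the curve $M^{{\rm i}t}\Omega$, which for small real $t$ hardly changes its distribution. The determinant in the numerator of $\gamma$ is an entire function of $t$, and at $t={\rm i}/2$ it is a Gram determinant, so no cancellation occurs there. Cartan's theorem carries this information back to real $t$. The price depends on how far the powers $M^s$ move $\mathcal{K}$, and we will see that a good choice of the branch cut makes them move only about $\sqrt m$ directions.

In this section $R\geq1$, $L=\log(eR)$ and $0<h\leq1/2$. A rational function has degree at most $d$ if its numerator and denominator do. Differences of arguments are taken modulo $2\pi$. We first record an approximation lemma.

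\begin{lemma}\label{LemRunge}
Let $\mathcal{D}=\{re^{{\rm i}\varphi}: e^{-1}<r<eR,\ \varphi_1<\varphi<\varphi_2\}$, where $0<\varphi_2-\varphi_1<2\pi$. Let $g$ be holomorphic near $\overline{\mathcal{D}}$ with $|g|\leq g_0$ on $\overline{\mathcal{D}}$, where $g_0\geq1$, and let $0<\eta\leq1$. Put $g_*=g$ in $\mathcal{D}$ and $g_*=0$ elsewhere. There is a rational function $r$ of degree at most
$$
C\,\frac{L}{h}\log\frac{eLg_0}{h\eta}
$$
such that $|r(z)-g_*(z)|\leq\eta$ whenever $1\leq|z|\leq R$ and $\arg z$ differs from $\varphi_1$ and $\varphi_2$ by at least $h$. The poles of $r$ can be chosen outside any given finite set.
\end{lemma}

\begin{proof}
For such a point $z$ and any $\zeta\in\partial\mathcal{D}$, the principal logarithm of $z/\zeta$ has modulus at least $h$. Hence $|z-\zeta|\geq h|\zeta|/2$. Divide $\partial\mathcal{D}$ into $J\leq CL/h$ arcs on each of which $\int|d\zeta|/|\zeta|\leq h/8$, and choose a point $\zeta_j$ on the $j$th arc, outside the given finite set. This arc has length at most $h|\zeta_j|/4\leq|z-\zeta_j|/2$. In Cauchy's formula
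$$
g_*(z)=\frac1{2\pi{\rm i}}\int_{\partial\mathcal{D}}\frac{g(\zeta)}{\zeta-z}\,d\zeta,
$$
replace the kernel on the $j$th arc by the first $t$ terms of
$$
\frac1{\zeta-z}=\sum_{l\geq0}\frac{(\zeta_j-\zeta)^l}{(\zeta_j-z)^{l+1}}.
$$
The remainder is at most $2^{1-t}/|z-\zeta_j|$. We obtain a rational function of degree at most $Jt$ with error at most $Jg_02^{-t}$. Take $t=\lceil\log_2(Jg_0/\eta)\rceil$.
\end{proof}

Next let $D={\rm diag}(\mu_1,\ldots,\mu_n)$ with $1\leq|\mu_i|\leq R$, and let $\mathcal{L}\subset\mathbb{C}^n$ be an $m$-dimensional subspace such that
\begin{equation}\label{defect}
\dim(\mathcal{L}+D\mathcal{L})\leq m+2p.
\end{equation}
If a rational function $r=\phi_1/\phi_2$ has degree at most $d$ and $\phi_2(D)$ is nonsingular, then
\begin{equation}\label{codim}
\{{\bf u}\in\mathcal{L}: r(D){\bf u}\in\mathcal{L}\}\ \mbox{ has codimension at most $2pd$ in $\mathcal{L}$.}
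\end{equation}
Indeed, $\mathcal{L}+D\mathcal{L}+\cdots+D^d\mathcal{L}$ has dimension at most $m+2pd$. It contains $\phi_1(D)\mathcal{L}$ and the $m$-dimensional space $\phi_2(D)\mathcal{L}$. So the requirement $\phi_1(D){\bf u}\in\phi_2(D)\mathcal{L}$ amounts to at most $2pd$ linear conditions.

Fix an angle $\alpha\in[0,2\pi)$ for the branch cut. Put
$$
\Psi={\rm diag}(\log\mu_i),\quad {\rm Im}\log\mu_i\in[\alpha,\alpha+2\pi),\qquad D^s=e^{s\Psi}.
$$
Then $\|\Psi\|\leq14L$. Let $S_j$ be the orthogonal projector onto the coordinates $i$ for which $\arg\mu_i$ differs from $\alpha$ by less than $jh$. The number
\begin{equation}\label{nu}
\nu={\rm trace}(S_4P_{\mathcal{L}})
\end{equation}
measures how many dimensions of $\mathcal{L}$ lie near the cut.

\begin{lemma}\label{LemArea}
Assume \eqref{defect}, and let $|s|\leq12$ and $0<\eta\leq1$. The number of principal angles between $\mathcal{L}$ and $D^s\mathcal{L}$ whose sine exceeds $\eta$ is at most
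$$
4\nu+C\,\frac{pL}{h}\log\frac{eR}{h\eta}.
$$
\end{lemma}

\begin{proof}
Put $g_0=e^{168L}$, so that $|z^{\pm s}|\leq g_0$ for $e^{-1}\leq|z|\leq eR$ on our branch, and put $\eta_1=\eta/(6g_0^2)$. We apply Lemma \ref{LemRunge} twice. The sector $(\alpha-3h,\alpha+3h)$, the constant function $1+1/\eta_1$ and the tolerance $1$ give a function $r_1$ with
$$
|r_1(\mu_i)|\geq1/\eta_1\ \mbox{ on the coordinates of $S_2$},\qquad |r_1(\mu_i)|\leq1\ \mbox{ on those of $I-S_4$}.
$$
The sector $(\alpha+h,\alpha+2\pi-h)$ and the function $z^s$ give a function $r_2$ with
$$
|r_2(\mu_i)-\mu_i^s|\leq\eta_1\ \mbox{ on the coordinates of $I-S_2$}.
$$
Both have degree at most $d\leq CLh^{-1}\log(eR/(h\eta))$, and neither has a pole at any $\mu_i$. Their size on the other coordinates will not matter.

Let $\mathcal{N}_1\subset\mathcal{L}$ be spanned by the right singular vectors of the restriction of $S_2$ to $\mathcal{L}$ whose singular values exceed $\eta_1$, and let $k=\dim\mathcal{N}_1$. If ${\bf u}\in\mathcal{N}_1$ and ${\bf v}=r_1(D){\bf u}$, then
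$$
\|S_4{\bf v}\|\geq\|S_2{\bf u}\|/\eta_1\geq\|{\bf u}\|\geq\|(I-S_4){\bf v}\|.
$$
In particular $r_1(D)$ is injective on $\mathcal{N}_1$. By \eqref{codim}, $\mathcal{L}$ contains a subspace of dimension at least $k-2pd$ on which $\|S_4{\bf v}\|^2\geq\|{\bf v}\|^2/2$. Comparing with \eqref{nu}, we get $k\leq2\nu+2pd$.

Let $\mathcal{N}$ be the orthogonal complement of $\mathcal{N}_1$ in $\mathcal{L}$, so that $\|S_2{\bf u}\|\leq\eta_1\|{\bf u}\|$ on $\mathcal{N}$. By \eqref{codim}, the vectors ${\bf u}\in\mathcal{N}$ for which ${\bf v}=r_2(D){\bf u}$ also lies in $\mathcal{N}$ form a subspace of $\mathcal{L}$ of codimension at most $2k+2pd\leq4\nu+6pd$. For a unit vector ${\bf u}$ in this subspace, $\|{\bf v}\|\leq2\|(I-S_2){\bf v}\|\leq4g_0$, and therefore
\begin{eqnarray*}
\|D^s{\bf u}-{\bf v}\|&\leq&\|(I-S_2)(D^s{\bf u}-{\bf v})\|+\|S_2D^s{\bf u}\|+\|S_2{\bf v}\|\\
&\leq&\eta_1+g_0\eta_1+4g_0\eta_1\ \leq\ \eta/g_0\ \leq\ \eta\|D^s{\bf u}\|.
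\end{eqnarray*}
Thus $I-P_{\mathcal{L}}$ has norm at most $\eta$ on a subspace of $D^s\mathcal{L}$ of codimension at most $4\nu+6pd$. The minimax characterization of singular values finishes the proof.
\end{proof}

We now return to the original coordinates and write $M^s=XD^sX^{-1}$.

\begin{lemma}\label{LemFlow}
Assume \eqref{defect} and $R\,\kappa(X)\leq\chi$. Let $\mathcal{U}=X\mathcal{L}$ and
$$
\Phi=\ell_0\nu+\frac{p\,\ell_0^2}{h}\Big(\ell_0+\log\frac1h\Big).
$$
There is an absolute constant $C_1$ such that, for every $0<\eta\leq1$, the inequality
$$
\log\gamma\big(M^{{\rm i}t}\mathcal{U},M^{1+{\rm i}t}\mathcal{U}\big)\geq-C_1\Phi\log(e/\eta)
$$
holds for all $t\in[-1,1]$ outside a set of Lebesgue measure at most $\eta$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(X)$, and let $\theta_j(s)$ be the principal angles between $\mathcal{L}$ and $D^s\mathcal{L}$. Integrate the bound of Lemma \ref{LemArea} over $0<\eta<1$, first with the weight $L$ and then with the weight $\kappa/(1+\kappa\eta)$. Since $L\leq\ell_0$ and
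$$
\int_0^1\frac{\kappa\,d\eta}{1+\kappa\eta}\leq\ell_0,\qquad\int_0^1\frac{\kappa\log(1/\eta)}{1+\kappa\eta}\,d\eta\leq1+\log\kappa+\tfrac12\log^2\kappa\leq2\ell_0^2,
$$
we obtain, for $|s|\leq12$,
\begin{equation}\label{sums}
L\sum_j\sin\theta_j(s)\leq C\Phi,\qquad\sum_j\log\big(1+\kappa\sin\theta_j(s)\big)\leq C\Phi.
\end{equation}

Let $Z$ be an orthonormal basis of $\mathcal{L}$ and let $N(s)=\log{\rm vol}(XD^sZ)$. We claim that $N$ is almost affine:
\begin{equation}\label{affine}
\big|N(s)-N(0)-{\rm Re}\big(s\,{\rm trace}(\Psi P_{\mathcal{L}})\big)\big|\leq C\Phi,\qquad|s|\leq12.
\end{equation}
Let $Z_s$ be an orthonormal basis of $D^s\mathcal{L}$ and let $P_s=Z_sZ_s^{\rm H}$. Then
\begin{equation}\label{split}
N(s)=\log{\rm vol}(D^sZ)+\log{\rm vol}(XZ_s).
\end{equation}
For real $u$, the derivative of $\log{\rm vol}(D^{us}Z)$ with respect to $u$ is ${\rm Re}(s\,{\rm trace}(\Psi P_{us}))$. The trace norm of $P_{us}-P_0$ is $2\sum_j\sin\theta_j(us)$. By the first bound in \eqref{sums}, the first term of \eqref{split} is within $C\Phi$ of ${\rm Re}(s\,{\rm trace}(\Psi P_0))$.

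For the second term, take principal vectors ${\bf u}_j$ of $\mathcal{L}$ and ${\bf u}_j'$ of $D^s\mathcal{L}$, and replace ${\bf u}_j$ by ${\bf u}_j'$ for one index at a time. All intermediate bases are orthonormal. If $\mathcal{R}$ is the span of the $m-1$ vectors that stay fixed in the $j$th replacement, the volume of the image under $X$ is multiplied by
$$
\frac{{\rm dist}(X{\bf u}_j',X\mathcal{R})}{{\rm dist}(X{\bf u}_j,X\mathcal{R})}\leq\cos\theta_j(s)+\frac{\|X\|\sin\theta_j(s)}{\sigma_{\min}(X)}\leq1+\kappa\sin\theta_j(s).
$$
By symmetry the reciprocal obeys the same bound. So the second bound in \eqref{sums} gives $|\log{\rm vol}(XZ_s)-N(0)|\leq C\Phi$, and \eqref{affine} follows.

Now consider the entire function
$$
F(t)=\det\Big[\big(XD^{{\rm i}\bar t}Z\big)^{\rm H}\,XD^{1+{\rm i}t}Z\Big],\qquad t\in\mathbb{C}.
$$
By the definition of $\gamma$,
$$
\log|F(t)|=\log\gamma\big(M^{{\rm i}\bar t}\mathcal{U},M^{1+{\rm i}t}\mathcal{U}\big)+N({\rm i}\bar t)+N(1+{\rm i}t).
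$$
On the disk $|t-{\rm i}/2|\leq11$, both ${\rm i}\bar t$ and $1+{\rm i}t$ have modulus at most $12$. By \eqref{affine}, the sum of the last two terms is within $C\Phi$ of a real affine function of $t$, which can be written as ${\rm Re}(a_0+a_1t)$. Hence $F_1(t)=F(t)e^{-a_0-a_1t}$ satisfies
$$
e^{-C\Phi}|F_1(t)|\leq\gamma\big(M^{{\rm i}\bar t}\mathcal{U},M^{1+{\rm i}t}\mathcal{U}\big)\leq e^{C\Phi}|F_1(t)|
$$
on this disk. We have $\gamma\leq1$ everywhere. At $t={\rm i}/2$ we have $\gamma=1$, because both subspaces equal $M^{1/2}\mathcal{U}$. Thus $|F_1|\leq e^{C\Phi}$ on the disk and $|F_1({\rm i}/2)|\geq e^{-C\Phi}$. Apply Theorem \ref{ThmCartan} to $F_1({\rm i}/2+z)/F_1({\rm i}/2)$, with $r=2$ and with $\eta/16$ in place of $\eta$. The exceptional disks meet $[-1,1]$ in a set of measure at most $\eta$, and the lemma follows.
\end{proof}

So far everything has been deterministic. We are ready to use the random starting block.

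\begin{theorem}\label{ThmAngle}
Let $\mathcal{K}$ be as in \eqref{K}, and let $M=X\,{\rm diag}(\mu_1,\ldots,\mu_n)X^{-1}$ be a fixed nonsingular matrix with $\kappa(X)\max|\mu_i|/\min|\mu_i|\leq\chi$. Suppose that $\dim(\mathcal{K}+M\mathcal{K})\leq\dim\mathcal{K}+2p$ for every $\Omega$. Then, with probability at least $1-\delta$,
$$
\gamma(\mathcal{K},M\mathcal{K})\geq\exp\big(-C\sqrt{pm}\;\ell_0^2\,\ell^2\big).
$$
If ${\rm Re}\,\mu_i\geq0$ for all $i$, the right-hand side can be replaced by $\exp(-Cp\,\ell_0^3\,\ell)$.
\end{theorem}

\begin{proof}
Scale $M$ so that $\min|\mu_i|=1$, and let $R=\max|\mu_i|$. The subspace $\mathcal{L}=X^{-1}\mathcal{K}(\Omega)$ satisfies \eqref{defect} whenever it has dimension $m$. Put
$$
J=\lceil\sqrt{m/p}\,\rceil+1,\qquad h=\frac{\pi}{4J},\qquad\alpha_j=\frac{2\pi j}{J}\quad(0\leq j<J).
$$
The open sectors of half-width $4h$ around the $\alpha_j$ are disjoint, and ${\rm trace}\,P_{\mathcal{L}}=m$. So at least one cut has $\nu\leq m/J$; we call such a cut good for $\Omega$. For a good cut, $\Phi\leq\Phi_*:=C\sqrt{pm}\,\ell_0^2\,\ell$. If all ${\rm Re}\,\mu_i\geq0$, we use instead $J=1$, the single cut $\alpha_0=\pi$ and $h=\pi/8$. Then $\nu=0$ for every $\Omega$, and we take $\Phi_*=Cp\,\ell_0^3$.

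Fix $j$ and $0<\eta\leq1$, and define $M^s$ with the cut $\alpha_j$. Let $E_j$ be the set of those $\Omega$ with $\dim\mathcal{K}(\Omega)=m$ for which $\alpha_j$ is good and
$$
\log\gamma\big(\mathcal{K}(\Omega),M\mathcal{K}(\Omega)\big)<-C_1\Phi_*\log(e/\eta).
$$
As $M^{{\rm i}t}$ commutes with $A$, we have $\mathcal{K}(M^{{\rm i}t}\Omega)=M^{{\rm i}t}\mathcal{K}(\Omega)$. For every $\Omega$, the set $\{t\in[0,1]:M^{{\rm i}t}\Omega\in E_j\}$ has measure at most $\eta$. Indeed, if it contains a point $t_1$, then $\alpha_j$ is good for $M^{{\rm i}t_1}\Omega$, and Lemma \ref{LemFlow} applies to $\mathcal{U}=\mathcal{K}(M^{{\rm i}t_1}\Omega)$. By Fubini's theorem, the function $\psi(t)=\Pr(M^{{\rm i}t}\Omega\in E_j)$ satisfies
\begin{equation}\label{fub}
\int_0^1\psi(t)\,dt\leq\eta.
\end{equation}

This function is Lipschitz. To see this, write $M^{{\rm i}t}=e^{tH}$ with $H={\rm i}X\Psi X^{-1}$, so that $\|H\|\leq14\chi\ell_0$. The density of $e^{tH}\Omega$ at a point $Y$ is
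$$
\pi^{-np}\exp\big(-2pt\,{\rm Re}\,{\rm trace}\,H-\|e^{-tH}Y-\Omega_0\|_F^2\big).
$$
For every $t$, the $L^1$ norm of its derivative with respect to $t$ equals
$$
{\rm E}\,\big|2\,{\rm Re}\,{\rm trace}(G^{\rm H}H\Omega)-2p\,{\rm Re}\,{\rm trace}\,H\big|\leq\Lambda:=14\chi\ell_0\big(4np+2\sqrt{np}\,\|\Omega_0\|_F\big).
$$
Hence $\psi(t)\geq\psi(0)-\Lambda t$. Since $\Lambda\geq1$, \eqref{fub} gives $\psi(0)^2\leq2\Lambda\eta$.

Choose $\eta=\delta^2/(2\Lambda J^2)$. Then $\Pr(\Omega\in E_j)\leq\delta/J$ for each $j$, and $\log(e/\eta)\leq C\ell$. Almost every $\Omega$ has a good cut, so $\log\gamma(\mathcal{K},M\mathcal{K})\geq-C\Phi_*\ell$ with probability at least $1-\delta$.
\end{proof}

\section{On the convergence of harmonic Ritz pairs}
\setcounter{equation}{0}

We can now bound the two quantities that were assumed to be under control in \cite{Chen,Jia,Wu}, and deduce convergence.

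\begin{theorem}\label{ThmMain}
Let $A$ be diagonalizable, let $\lambda$ be a simple eigenvalue, let $\tau\in\mathbb{C}\cup\{\infty\}$ be a fixed target outside the spectrum, and let $\mathcal{K}$ be the random subspace \eqref{K}. With $\ell_0$ and $\ell$ as in \eqref{ell} and a sufficiently large absolute constant $C$, put
\begin{equation}\label{T}
T=C\sqrt{pm}\;\ell_0^2\,\ell^2,\qquad\epsilon=\sin\angle({\bf x},\mathcal{K}).
\end{equation}
The following statements hold with probability at least $1-\delta$.

{\rm(a)} If $\tau$ is finite, then $B$ is nonsingular and $\|B^{-1}\|\leq e^T\|(A-\tau I)^{-1}\|$.

{\rm(b)} If $\epsilon\leq e^{-T}$, there is a harmonic Ritz pair $(\widetilde\lambda,\widetilde{\bf x})$, which is a Ritz pair when $\tau=\infty$, such that
\begin{equation}\label{main}
\sin\angle({\bf x},\widetilde{\bf x})\leq e^T\epsilon,\qquad|\widetilde\lambda-\lambda|\leq e^T\epsilon\,\min_{i>1}|\lambda_i-\lambda|.
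\end{equation}
For finite $\tau$, the separation in Theorem {\rm\ref{ThmWu2}} for this pair satisfies
\begin{equation}\label{sep}
{\rm sep}\Big(\frac1{\lambda-\tau},\widehat G\Big)\geq e^{-T}\max_{i}\Big|\frac1{\lambda-\tau}-\frac1{\lambda_i-\tau}\Big|.
\end{equation}

Moreover, if $\tau$ is finite and no eigenvalue is closer to $\tau$ than $\lambda$, then {\rm(b)} holds with probability at least $1-\delta$ also for $T=Cp\,\ell_0^3\,\ell$.
\end{theorem}

\begin{proof}
We always have $\dim(\mathcal{K}+A\mathcal{K})\leq\dim\mathcal{K}+p$. Part (a) follows from \eqref{gam} and Theorem \ref{ThmAngle}, applied to $M=A-\tau I$ with failure probability $\delta/2$.

For (b), let $A_\tau=A-\tau I$ if $\tau$ is finite, and let $A_\infty=I$. The subspace $\mathcal{Q}=A_\tau\mathcal{K}$ is again of the form \eqref{K}. Let $\xi$ be the spectral radius of $(A-\lambda I)A_\tau^{-1}$, let ${\bf y}$ be the left eigenvector for $\lambda$ with ${\bf y}^{\rm H}{\bf x}=1$, and put
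$$
M_0=\xi^{-1}(A-\lambda I)A_\tau^{-1},\qquad M=M_0+{\bf x}{\bf y}^{\rm H}.
$$
Both matrices are diagonalized by $X$, and $M$ arises from $M_0$ by changing the eigenvalue $0$ to $1$. By \eqref{chi}, the eigenvalues of $M$ satisfy the assumption of Theorem \ref{ThmAngle}, and $\|M_0\|\leq\chi$ and $\sigma_{\min}(M)\geq1/\chi$. Also $\mathcal{Q}+M\mathcal{Q}\subset\mathcal{K}+A\mathcal{K}+{\rm span}\{{\bf x}\}$, which has dimension at most $\dim\mathcal{K}+2p$. Therefore, with probability at least $1-\delta/2$, every orthonormal basis $Q$ of $\mathcal{Q}$ satisfies
\begin{equation}\label{stab}
\sigma_{\min}(Q^{\rm H}MQ)\geq2s,\qquad s=\frac{e^{-T_0}}{2\chi},
\end{equation}
where $T_0=C\sqrt{pm}\,\ell_0^2\ell^2$. If no eigenvalue is closer to $\tau$ than $\lambda$, then
$$
\Big|1-\frac{\lambda_i-\lambda}{\lambda_i-\tau}\Big|=\frac{|\lambda-\tau|}{|\lambda_i-\tau|}\leq1 .
$$
In that case the eigenvalues of $M$ have nonnegative real parts, and we may take $T_0=Cp\,\ell_0^3\ell$. In both cases we may assume $T_0\geq\ell_0$. We will take $T$ to be a large absolute multiple of $T_0$, so that $e^T$ dominates the fixed powers of $\chi$ and $1/s$ that occur below.

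Put $\epsilon_1=\chi^2\epsilon$. The assumption $\epsilon\leq e^{-T}$ then implies
\begin{equation}\label{small}
6\chi\epsilon_1\leq s^2.
\end{equation}
By Theorem \ref{ThmWu1}, multiplication by $A_\tau$ or $A_\tau^{-1}$ increases the sine of the angle with ${\bf x}$ by a factor of at most $\chi$. Choose $Q=[{\bf q}_1,Q_2]$ with ${\bf q}_1$ parallel to $P_{\mathcal{Q}}{\bf x}$. Then $\sin\angle({\bf x},{\bf q}_1)\leq\chi\epsilon$, and $M_0{\bf x}={\bf 0}$ gives $\|M_0{\bf q}_1\|\leq\epsilon_1$. Thus
$$
Q^{\rm H}M_0Q=\left[\begin{array}{cc}d&{\bf g}^{\rm H}\\{\bf e}&D_2\end{array}\right],\qquad|d|\leq\epsilon_1,\quad\|{\bf e}\|\leq\epsilon_1,\quad\|{\bf g}\|\leq\chi.
$$
Since $Q_2^{\rm H}{\bf x}={\bf 0}$, the last $m-1$ rows of $Q^{\rm H}MQ$ are also $[{\bf e},D_2]$. By \eqref{stab} and \eqref{small},
$$
\sigma_{\min}(D_2)\geq2s-\epsilon_1\geq s.
$$

On the ball $\|{\bf v}\|\leq2\epsilon_1/s$ we have $|d+{\bf g}^{\rm H}{\bf v}|\leq3\chi\epsilon_1/s\leq s/2$. Hence the map
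$$
{\bf v}\mapsto D_2^{-1}\big((d+{\bf g}^{\rm H}{\bf v}){\bf v}-{\bf e}\big)
$$
takes this ball into itself, and it has a fixed point ${\bf v}$ by Brouwer's theorem. Then $\vartheta=d+{\bf g}^{\rm H}{\bf v}$ and ${\bf w}={\bf q}_1+Q_2{\bf v}$ form a Ritz pair of $M_0$ on $\mathcal{Q}$, with
$$
|\vartheta|\leq3\chi\epsilon_1/s,\qquad\sin\angle({\bf x},{\bf w})\leq\chi\epsilon+\|{\bf v}\|\leq3\epsilon_1/s.
$$
The vector $\widetilde{\bf x}=A_\tau^{-1}{\bf w}$ lies in $\mathcal{K}$ and satisfies $\sin\angle({\bf x},\widetilde{\bf x})\leq3\chi\epsilon_1/s$. Moreover,
$$
(A-\lambda I)\widetilde{\bf x}-\xi\vartheta A_\tau\widetilde{\bf x}~\bot~\mathcal{Q}.
$$
If $\tau=\infty$, this is the Ritz condition with $\widetilde\lambda=\lambda+\xi\vartheta$, and $\xi\leq\chi\min_{i>1}|\lambda_i-\lambda|$. If $\tau$ is finite, then $\xi\leq2\chi$, so $|\xi\vartheta|\leq\chi s\leq1/2$. We obtain \eqref{harm} with
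$$
\widetilde\lambda-\lambda=\frac{\xi\vartheta(\lambda-\tau)}{1-\xi\vartheta},\qquad\mbox{where}\quad\xi|\lambda-\tau|\leq\chi\min_{i>1}|\lambda_i-\lambda|.
$$
This proves \eqref{main}.

Finally, the plane rotation that takes ${\bf q}_1$ to ${\bf w}/\|{\bf w}\|$ takes $Q_2$ to an admissible basis $\widehat U$ with $\|\widehat U-Q_2\|\leq\|{\bf v}\|$. By \eqref{small},
$$
\sigma_{\min}(\widehat U^{\rm H}M_0\widehat U)\geq s-2\chi\|{\bf v}\|\geq s/3.
$$
For finite $\tau$ we have
$$
\widehat U^{\rm H}M_0\widehat U=\frac{\lambda-\tau}{\xi}\Big(\frac{1}{\lambda-\tau}I-\widehat G\Big),\qquad\frac{\xi}{|\lambda-\tau|}=\max_i\Big|\frac1{\lambda-\tau}-\frac1{\lambda_i-\tau}\Big|,
$$
and \eqref{sep} follows.
\end{proof}

In particular, the classical polynomial estimate for the Krylov subspace \cite{Saad} becomes an estimate for the pairs that the method computes. Let
$$
E_m=\min\Big\{\max_{i>1}|\phi(\lambda_i)|:\ \deg\phi<m,\ \phi(\lambda)=1\Big\}.
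$$

\begin{corollary}\label{CorRate}
Let $A$, $\lambda$ and $\tau$ be as in Theorem {\rm\ref{ThmMain}}, let ${\bf b}$ be a complex Gaussian vector, and let $T_m=C\sqrt m\,\ell_0^2\ell^2$. With probability at least $1-\delta$, the following holds simultaneously for all $m\geq2$ such that $\dim\mathcal{K}_m(A,{\bf b})=m$ and $e^{T_m}E_m\leq1$. There is a harmonic Ritz pair from $\mathcal{K}_m(A,{\bf b})$ with
$$
\sin\angle({\bf x},\widetilde{\bf x})\leq e^{T_m}E_m,\qquad|\widetilde\lambda-\lambda|\leq e^{T_m}E_m\min_{i>1}|\lambda_i-\lambda|.
$$
\end{corollary}

\begin{proof}
For the optimal $\phi$ we have $\|\phi(A){\bf b}-({\bf y}^{\rm H}{\bf b}){\bf x}\|\leq\kappa(X)E_m\|{\bf b}\|$. Since $\|{\bf y}\|\geq1$, each of the events $\|{\bf b}\|^2>4n/\delta$ and $|{\bf y}^{\rm H}{\bf b}|^2<\delta/4$ has probability at most $\delta/4$. Outside these events,
$$
\sin\angle\big({\bf x},\mathcal{K}_m(A,{\bf b})\big)\leq4\sqrt n\,\kappa(X)E_m/\delta\leq e^{C\ell}E_m
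$$
for all $m$. Apply Theorem \ref{ThmMain} at each step with failure probability $\delta/(2n)$, which changes $\ell$ by at most a constant factor.
\end{proof}

\begin{rem}
{\rm Suppose that $E_m\leq\rho^m$ with $0<\rho<1$, and let $0<\theta<1$. Then the error of the vector is at most $\rho^{(1-\theta)m}$ at every step with $\sqrt m\geq C\ell_0^2\ell^2/(\theta\log\rho^{-1})$. In this sense the extraction preserves the geometric rate, wherever the target lies. We have not tried to optimize the constants or the powers of the logarithms.}
\end{rem}

\begin{rem}\label{RemFOM}
{\rm For the linear system $(A-\tau I){\bf u}={\bf b}$ with zero initial guess, the ratio of the GMRES residual norm to the FOM residual norm at step $m$, before termination, is $\gamma(\mathcal{K},(A-\tau I)\mathcal{K})$ with $\mathcal{K}=\mathcal{K}_m(A,{\bf b})$; see \cite{EE}. Indeed, the two residuals are normals of these two hyperplanes of $\mathcal{K}_{m+1}(A,{\bf b})$, and the first is an orthogonal projection of the second. So Theorem \ref{ThmAngle} also shows that, for diagonalizable $A$ and a complex Gaussian right-hand side, FOM is within a factor $e^{T_m}$ of GMRES at every step with probability at least $1-\delta$.}
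\end{rem}

The next example shows that the noise cannot be omitted, and that it cannot be taken real.

\begin{example}
{\rm Let ${\bf x},{\bf e}_1,\ldots,{\bf e}_{n-1}$ be an orthonormal basis, let $A{\bf x}={\bf 0}$, and let $A$ permute the ${\bf e}_j$ cyclically, with $A{\bf e}_j={\bf e}_{j+1}$. Take ${\bf b}={\bf x}+\varepsilon{\bf e}_1$ with $\varepsilon>0$, and $2\leq m\leq n-2$. Then $\mathcal{K}_m(A,{\bf b})={\rm span}\{{\bf b},{\bf e}_2,\ldots,{\bf e}_m\}$ is within $\varepsilon$ of ${\bf x}$. The projected matrix is similar to a nilpotent Jordan block, and the only Ritz vector is ${\bf e}_m\,\bot\,{\bf x}$. As $\varepsilon$ is arbitrary, no finite $T$ works for all deterministic starting vectors.

Next let $A$ be real, skew-symmetric and nonsingular, let $\tau=0$, and let ${\bf b}$ be any real vector. For odd $m$, the matrix $B$ is real and skew-symmetric of odd order, hence singular. So part (a) fails for a real Gaussian starting vector.}
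\end{example}

\section{On the optimality of the square root}
\setcounter{equation}{0}

In this section we show that $\sqrt m$ in \eqref{T} cannot be replaced by a smaller power of $m$, even if $A$ is normal, $\chi$ is bounded and $\mathcal{K}=\mathcal{K}_m(A,{\bf b})$. We place the unwanted eigenvalues on about $\sqrt m$ concentric circles. They are arranged so that the common direction of all residuals is concentrated on one of the outer circles and decays geometrically from circle to circle toward $\lambda=0$.

Let $k$ be a large integer and let $0<\varrho\leq k^{-3}$. For $a=0,1,\ldots,k$, put
$$
\delta_a=\varrho\,\exp\big(a^2/2-8a(a+1)\big),
$$
and define
$$
\Pi(z)=z\prod_{a=0}^k\big(1-z^{8k}e^{-8a}\big)\big(1-z^{8k}e^{-8a-{\rm i}\delta_a}\big).
$$
The set $\mathcal{Z}$ of roots of $\Pi$ has $n'=16k(k+1)+1$ elements. It consists of the origin and, on each circle $|z|=e^{a/k}$, two regular polygons with $8k$ vertices. Write $a(z)=a$ for the points of this circle, and $a(0)=0$. We have $\Pi'(0)=1$, and for $z\in\mathcal{Z}\setminus\{0\}$ with $a(z)=a$,
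\begin{equation}\label{Pi}
|\Pi'(z)|\asymp k\,\delta_a\,e^{8a(a+1)}=k\varrho\,e^{a^2/2}.
\end{equation}
Indeed, the leading factor $z$ times the derivative of the vanishing factor has modulus $8k$, and the other factor with index $a$ has modulus comparable to $\delta_a$. Each factor with index $a'<a$ has modulus $e^{8(a-a')}(1+O(e^{-8(a-a')}))$, and each factor with index $a'>a$ has modulus $1+O(e^{-8(a'-a)})$.

Let $A$ be the diagonal matrix that has $0$ as a simple eigenvalue and every other point of $\mathcal{Z}$ as an eigenvalue of multiplicity $d=\lceil30\log k\rceil$. Let ${\bf b}$ be a complex Gaussian vector, let ${\bf b}_z$ be its component in the eigenspace of $z$, and let $\beta_z=\|{\bf b}_z\|$. For $z\neq0$, $\beta_z^2$ is a sum of $d$ independent exponential variables of mean one. By Chernoff's bound it lies outside $[d/2,2d]$ with probability at most $2e^{-d/6}\leq2k^{-5}$. Hence, for large $k$, the event
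\begin{equation}\label{event}
k^{-2}\leq\beta_0\leq k^{1/2},\qquad d/2\leq\beta_z^2\leq2d\quad(z\in\mathcal{Z}\setminus\{0\})
\end{equation}
has probability at least $1-k^{-2}$. We assume \eqref{event} from now on.

We work in the span of the orthonormal vectors ${\bf b}_z/\beta_z$. It is invariant under $A$ and $A^{\rm H}$ and contains ${\bf x}$ and all the Krylov subspaces, and orthogonal complements are taken in it. In these coordinates $A$ is multiplication by $z$, the eigenvector ${\bf x}$ is the coordinate vector at $0$ up to a phase, and
$$
\mathcal{K}_m:=\mathcal{K}_m(A,{\bf b})=\big\{(\beta_z\phi(z))_{z\in\mathcal{Z}}:\ \deg\phi<m\big\}.
$$
Define
$$
w_z=\frac{\varrho\sqrt{kd}}{\beta_z\Pi'(z)},\qquad{\bf y}_j=e^{-j^2/(2k^2)}\big(\overline{w_zz^j}\big)_{z\in\mathcal{Z}}\quad(0\leq j\leq k^2).
$$
By \eqref{Pi} and \eqref{event}, for large $k$,
\begin{equation}\label{w}
\varrho\leq|w_0|\leq k^3\varrho\leq1,\qquad|w_z|\asymp k^{-1/2}e^{-a(z)^2/2}\quad(z\neq0).
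\end{equation}
The sum $\sum_{z\in\mathcal{Z}}\phi(z)/\Pi'(z)$ vanishes whenever $\deg\phi\leq n'-2$. Counting dimensions, we find
\begin{equation}\label{dual}
\mathcal{K}_m^{\bot}={\rm span}\{{\bf y}_0,\ldots,{\bf y}_N\},\qquad N=n'-1-m,
\end{equation}
for $0\leq N\leq k^2$. The following lemma says that these bases are well conditioned and localized.

\begin{lemma}\label{LemLoc}
There is an absolute constant $t_0>0$ with the following property. Let $\Theta={\rm diag}(e^{-t_0a(z)})$, let $0\leq N\leq k^2$, let $Y=[{\bf y}_0,\ldots,{\bf y}_N]$, and let $P$ be the orthogonal projector onto the range of $Y$. Then
$$
c\leq\sigma_{\min}(Y)\leq\|Y\|\leq C,\qquad\|\Theta P\Theta^{-1}\|\leq C,
$$
$$
\|\Theta{\bf y}_N\|\leq Ce^{-t_0N/k},\qquad\|\Theta^{-1}{\bf y}_0\|\leq C.
$$
The constants do not depend on $k$, $N$ or $\varrho$.
\end{lemma}

\begin{proof}
Consider one polygon $\mathcal{P}=\{e^{a/k+{\rm i}\varphi+2\pi{\rm i}l/(8k)}:0\leq l<8k\}$. By \eqref{w} and Parseval's identity, for any coefficients $c_j$ and any function $\omega$ on the real line,
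\begin{eqnarray}\label{pars}
&&\sum_{z\in\mathcal{P}}\Big|\sum_jc_j\,\omega(a-j/k)\,({\bf y}_j)_z\Big|^2\nonumber\\
&&\qquad\asymp\sum_{r=0}^{8k-1}\Big|\sum_{j\equiv r\ ({\rm mod}\ 8k)}c_je^{-{\rm i}j\varphi}\,\omega(a-j/k)\,e^{-(a-j/k)^2/2}\Big|^2.
\end{eqnarray}
Within one residue class, the numbers $j/k$ lie in $[0,k]$ and have spacing $8$.

Take $\omega=1$ and keep only the polygons with $\varphi=0$. In each residue class, keep for each $j$ only one integer $a$ nearest to $j/k$. The resulting square matrix has diagonal entries at least $e^{-1/8}$, and its off-diagonal row and column sums are at most $2\sum_{l\geq1}e^{-(8l-1/2)^2/2}<1/10$. Hence $\sigma_{\min}(Y)\geq c$. The row and column sums of the full matrix $(e^{-(a-j/k)^2/2})$ of a residue class are bounded. The row of $Y$ at the origin has the single nonzero entry $\overline{w_0}$. Hence $\|Y\|\leq C$.

For real $|t|\leq1$, let $Y_t={\rm diag}(e^{-ta(z)})\,Y\,{\rm diag}(e^{tj/k})$. The row at the origin does not depend on $t$. Apply \eqref{pars} with $\omega(u)=e^{-tu}-1$, for which $|\omega(u)|\leq|t||u|e^{|u|}$. Bounding row and column sums again, we get $\|Y_t-Y\|\leq C|t|$. So for a small absolute $t_0>0$ the matrix $Y_{-t_0}^{\rm H}Y_{t_0}$ has an inverse of norm at most $C$. The identity
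$$
\Theta P\Theta^{-1}=Y_{t_0}\big(Y_{-t_0}^{\rm H}Y_{t_0}\big)^{-1}Y_{-t_0}^{\rm H}
$$
gives the bound for the projector. Finally, $e^{t_0N/k}\Theta{\bf y}_N$ is the last column of $Y_{t_0}$, and $\Theta^{-1}{\bf y}_0$ is the first column of $Y_{-t_0}$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{ThmLower}
For every sufficiently large integer $k$ there is a normal matrix $A$ of order $n\leq Ck^2\log k$, with the simple eigenvalue $\lambda=0$ and all other eigenvalues in $1\leq|z|\leq e$, that has the following property. For a complex Gaussian vector ${\bf b}$, with probability at least $1-k^{-2}$, the subspaces $\mathcal{K}=\mathcal{K}_m(A,{\bf b})$ with
$$
k^2/2\leq16k(k+1)-m\leq k^2
$$
all satisfy the statements below.

{\rm(a)} $\sin\angle({\bf x},\mathcal{K})\leq e^{-c\sqrt m}$.

{\rm(b)} Every Ritz vector, and every harmonic Ritz vector for every target with $|\tau|\geq3$, satisfies $\cos\angle({\bf x},\widetilde{\bf x})\leq e^{-c\sqrt m}$.

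{\rm(c)} For every target with $1/4\leq|\tau|\leq1/2$, we have $\sigma_{\min}(B)\leq e^{-c\sqrt m}$.
\end{theorem}

\begin{proof}
Use the above matrix with $\varrho=e^{-t_0k/4}$, and assume \eqref{event}. Let $N=16k(k+1)-m$, so that $k^2/2\leq N\leq k^2$ and $\sqrt m\asymp k$. By \eqref{dual} and Lemma \ref{LemLoc}, the vectors of $\mathcal{K}_m^\bot$ are
\begin{equation}\label{rep}
{\bf g}=\big(\overline{w_z\phi(z)}\big)_z,\qquad\phi(z)=\sum_{j=0}^Nc_je^{-j^2/(2k^2)}z^j,\qquad\|{\bf g}\|\asymp\|{\bf c}\|.
\end{equation}
The entry of ${\bf g}$ at the origin has modulus $|c_0w_0|\leq Ck^3\varrho\|{\bf g}\|$. This proves (a).

Now let $|\tau|\geq3$ or $\tau=\infty$, and put $A_1=I-A/\tau$. The test space is $A_1\mathcal{K}_m$, a hyperplane of $\mathcal{K}_{m+1}$, and $\|A_1\|\leq2$ and $\|A_1^{-1}\|\leq C$. The vector $A_1^{-{\rm H}}{\bf y}_N$ is orthogonal to the test space, and hence so is
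$$
{\bf r}=P_{\mathcal{K}_{m+1}}A_1^{-{\rm H}}{\bf y}_N.
$$
We claim that $\|{\bf r}\|\geq c$. By \eqref{dual} for $m+1$, the vector $A_1^{\rm H}{\bf r}$ has the form \eqref{rep} with
$$
\phi(z)=e^{-N^2/(2k^2)}z^N-(1-z/\tau)\phi_1(z),\qquad\deg\phi_1<N.
$$
If $\tau=\infty$, then $c_N=1$. Otherwise $\phi(\tau)=e^{-N^2/(2k^2)}\tau^N$. The numbers $e^{-j^2/(2k^2)}|\tau|^j$, $0\leq j\leq N$, grow by a factor of at least $3/e$ at each step, so the Cauchy--Schwarz inequality gives $\|{\bf c}\|\geq c$. The claim follows in both cases.

Apply Lemma \ref{LemLoc} to $P_{\mathcal{K}_{m+1}}=I-P$, where $P$ projects onto the span of ${\bf y}_0,\ldots,{\bf y}_{N-1}$. As $\Theta$ commutes with $A_1^{-{\rm H}}$, we get $\|\Theta{\bf r}\|\leq C\|\Theta{\bf y}_N\|\leq C\varrho^2$. Normalize ${\bf r}=(r_z)$ to unit length. Since $|({\bf y}_0)_z|=|w_z|$,
\begin{equation}\label{overlap}
\sum_{z\in\mathcal{Z}}|w_z||r_z|\leq\|\Theta^{-1}{\bf y}_0\|\,\|\Theta{\bf r}\|\leq C\varrho^2.
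\end{equation}

Let $(\widetilde\lambda,\widetilde{\bf x})$ be a harmonic Ritz pair with $\|\widetilde{\bf x}\|=1$. If $\widetilde\lambda=\infty$, then $\widetilde{\bf x}$ is a multiple of ${\bf r}$ and $|\widetilde x_0|=|r_0|$. Otherwise
$$
(z-\widetilde\lambda)\widetilde x_z=\sigma r_z\quad(z\in\mathcal{Z}),\qquad|\sigma|\leq e+|\widetilde\lambda|.
$$
If $|\widetilde\lambda|\geq1/2$, this gives $|\widetilde x_0|\leq C|r_0|$. If $|\widetilde\lambda|<1/2$, it gives $|\widetilde x_z|\leq C|r_z|$ for all $z\neq0$, and $\widetilde{\bf x}\,\bot\,{\bf y}_0$ gives $w_0\widetilde x_0=-\sum_{z\neq0}w_z\widetilde x_z$. In all cases \eqref{overlap} yields $|w_0\widetilde x_0|\leq C\varrho^2$. By \eqref{w}, $\cos\angle({\bf x},\widetilde{\bf x})=|\widetilde x_0|\leq C\varrho$, which proves (b).

For (c), let ${\bf r}$ be the unit vector constructed above for the target $\infty$, so that ${\bf r}\in\mathcal{K}_{m+1}$ and ${\bf r}\,\bot\,\mathcal{K}_m$. Let $1/4\leq|\tau|\leq1/2$ and ${\bf u}=(A-\tau I)^{-1}{\bf r}$. Then $\|{\bf u}\|\geq1/4$. For ${\bf g}$ as in \eqref{rep}, write $\phi(z)=\phi(\tau)+(z-\tau)\phi_2(z)$. Since $\deg\phi_2<N$ and ${\bf r}\in\mathcal{K}_{m+1}$, we have $\sum_zw_z\phi_2(z)r_z=0$. Also $|\phi(\tau)|\leq2\|{\bf c}\|$. Therefore, by \eqref{overlap},
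$$
|{\bf g}^{\rm H}{\bf u}|=|\phi(\tau)|\,\Big|\sum_z\frac{w_zr_z}{z-\tau}\Big|\leq C\varrho^2\|{\bf g}\|.
$$
Thus $\|(I-P_{\mathcal{K}}){\bf u}\|\leq C\varrho^2$, and $\|P_{\mathcal{K}}{\bf u}\|\geq1/5$ for large $k$. From $P_{\mathcal{K}}(A-\tau I){\bf u}={\bf 0}$ we obtain $\|P_{\mathcal{K}}(A-\tau I)P_{\mathcal{K}}{\bf u}\|\leq C\varrho^2$. Hence $\sigma_{\min}(B)\leq C\varrho^2$.
\end{proof}

\begin{rem}
{\rm For all targets in Theorem \ref{ThmLower} we have $\chi\leq60$, and $\log n\asymp\log m$. For fixed $\delta$, Theorem \ref{ThmMain} gives $T=O(\sqrt m\log^2m)$, while Theorem \ref{ThmLower} shows that each of its parts (a) and (b) needs $T\geq c\sqrt m$. By \eqref{gam} and Remark \ref{RemFOM}, the same lower bound applies to the comparison of FOM with GMRES. The example is a worst case for exact arithmetic: it uses pairs of exponentially close unwanted eigenvalues, and we do not claim that it is typical.}
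\end{rem}

\begin{rem}
{\rm Fix a target with $1/4\leq|\tau|\leq1/2$. No eigenvalue is closer to it than $\lambda$, so the last statement of Theorem \ref{ThmMain} gives, with high probability, a harmonic Ritz vector with error at most $e^{-c\sqrt m}$. On the same subspace all Ritz vectors are almost orthogonal to ${\bf x}$, and $B$ is almost singular. Thus the advantage of the harmonic extraction for interior eigenvalues, and the need for bounds without $\|B^{-1}\|$ that motivated \cite{Wu}, both persist under a random start.}
\end{rem}

\begin{rem}
{\rm Some point of the circle $|\tau|=1/2$ is at distance at least $1/(4m)$ from all Ritz values. By part (c) and the Bauer--Fike theorem, any matrix that diagonalizes $V_m^{\rm H}AV_m$ has condition number at least $e^{c\sqrt m}/(4m)$. So the question from \cite{Simons} recalled in Section 2 has a negative answer even for normal matrices.}
\end{rem}

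\section{Conclusion}

The convergence theory in \cite{Chen,Jia} rests on three conditions:\\
{\tt (i)} the search subspace is close to the eigenvector;\\
{\tt (ii)} the Rayleigh quotient matrix is safely nonsingular;\\
{\tt (iii)} the desired eigenvalue is separated from the rest of the projected problem.\\
Wu \cite{Wu} replaced {\tt (ii)} by a condition on the target and kept {\tt (iii)}.

For a simple eigenvalue of a diagonalizable matrix and a Krylov subspace with a complex Gaussian start, we have shown that only {\tt (i)} has to be assumed. With high probability, {\tt (ii)} and {\tt (iii)} then hold up to a factor $\exp(\sqrt m\cdot{\rm polylog})$, and the standard and harmonic extractions lose no more than this factor. The power $m^{1/2}$ is the smallest possible, already for normal matrices. For the eigenvalue closest to the target, the loss of the harmonic extraction is polynomial in $n$ for fixed condition numbers.

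The upper and lower bounds differ by logarithmic factors in the exponent. Our results do not cover nondiagonalizable matrices, rounding errors, or restarts and targets that are chosen adaptively from the random vector.

\end{document}
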